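# SUBLINEAR BINARY FUNCTIONAL SEARCH FOR DEEP NETWORKS OF BOUNDED PATH NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal Binary Functional Search (OBFS) asks for the stored item $x$ that maximizes a matching function $f(x,q)$. For neural matching functions it is usually handled by heuristics with no running-time guarantee. We give a guarantee that holds on every data set. Let $f$ be a known network of depth $L$ and path norm $P$, built from 1-Lipschitz units, in which the query enters through any number of bounded blocks of dimension at most $b$. Then $n$ items can be indexed in space $O(Nn^{1+\eta})$ so that, with probability 0.95, an item within $\varepsilon P$ of the optimum is found in time $O(Nn^{1-\delta})$. Here $N$ is the cost of one evaluation of $f$ and $\delta=\tilde\Omega(\eta\varepsilon^2/(bL^3))$. The hidden constants are large, but depend only on $b$, $L$ and $\varepsilon$. A second index is built without knowing $f$ and serves all depth-$L$ ReLU networks on $[-1,1]^d$, with $b$ replaced by $L^2+\log d$. Under the Strong Exponential Time Hypothesis (SETH), spectral norms cannot replace the path norm, already for two hidden layers.

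## 1 INTRODUCTION

Many ranking models pass the item and the query through one neural network (He et al., 2017). Such a score is neither a metric nor an inner product, so the guarantees of nearest neighbor search do not apply. The paper *Fast Binary Functional Search on Graph* (see also Tan et al., 2020) formulated this task as OBFS and raised the question of solving it efficiently. Its method, SL2G, runs greedy search under $f$ on a graph built from $\ell_2$ distances. The analysis of SL2G needs a concave score and a data point in every small ball, and gives no bound on the search time. The networks that motivate OBFS are not concave, and high-dimensional data are not dense.

We show that neither assumption is needed when the index can look inside the network and an additive error is allowed. The cost of search is then governed by the path norm, a standard measure of network capacity (Neyshabur et al., 2015).

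The idea is as follows. After the network is sparsified, each unit behaves, as a function of the item, in only a few essentially different ways. We store these behaviors as *profiles*. A query can find a profile that is correct on most items, but the best item may be an exception, and the exceptions depend on the whole query. However, a large error at the output forces an inconsistency at a single gate. The items that are inconsistent at a gate are determined by just three profiles, so they can be listed in advance.

The contributions are:

- **A sublinear index for deep matching networks** (Theorem 2, the main result). With space $O(Nn^{1+\eta})$, the saving in the exponent is inverse polynomial in the depth. It is independent of the width, the item dimension and the number of query blocks. With polynomial space, the time is $O(Nn^{1/s})$ for any fixed $s$. The exact best item is found if few items score within $\varepsilon P$ of it.
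- **One index for all ReLU networks of a given depth** (Theorem 3). As in SL2G, it is built from the data alone. Its exponent depends logarithmically on the dimension.
- **Limits.** Graph search that sees only item scores needs linear time on this class (Proposition 1). Under SETH, so does any index with polynomial preprocessing, up to a factor $n^{o(1)}$, if only an $\ell_p$ operator norm with $1<p<\infty$ is bounded (Theorem 4).

## 2 BACKGROUND OF SEARCH BY LEARNED MEASURES

Graph search is used both for fixed matching networks (Tan et al., 2020) and for networks generated from the query (Killingback et al., 2025). Xu et al. (2024) prove guarantees when the expensive score is a metric that is close to a proxy metric of low doubling dimension. We know of no published worst-case sublinear bound for deep matching networks.

The closest general tool is the framework of Andoni et al. (2025), which turns communication protocols for $f$ under product distributions into indexes. The natural protocol for a network samples it layer by layer and sends the sampled query features. Its length is exponential in the depth, also with the multilevel estimators of Syed & Wang (2023). This route suggests some positive $\delta$ at each fixed depth, but one that decays exponentially with $L$. Our index can be viewed as a repeated nondeterministic protocol in their sense. Its messages name three profiles and one gate, and have length polynomial in $L$.

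Several ingredients are borrowed. Describing a query by a nearby member of a small cover goes back to Kremer et al. (1999). Bounding a network's complexity layer by layer follows Bartlett & Mendelson (2002) and Golowich et al. (2018). Lemma 2 is a vector-valued version of a bound of Alon et al. (1997), proved by the compression argument of Freund (1995) and Moran & Yehudayoff (2016). Tracing a false claim to one gate is the principle of refereed games (Feige & Kilian, 1997). The hardness proof uses the distributed PCP method (Abboud et al., 2017; Rubinstein, 2018).

## 3 BINARY FUNCTIONAL SEARCH ON CONFLICT TREES

This section builds an index for any score that can be approximated by binary formulas of nonexpansive gates. Section 4 applies it to networks.

### 3.1 DEFINITIONS AND NOTATIONS

Let $f:X\times Y\to\mathbb R$, and let $S\subset X$ contain $n\ge2$ items. Real arithmetic has unit cost, and $N$ bounds the time to evaluate $f$. A search *scores* an item $x$ by computing $f(x,q)$, and returns the best item that it scored. We write $|\cdot|$ for the Euclidean norm or the size of a set, and $\|\cdot\|$ for the spectral norm. The notations $\tilde O$ and $\tilde\Omega$ hide powers of the logarithm of their argument. An integer $s\ge2$ and a number $\varepsilon\in(0,1]$ are fixed throughout.

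**Definition 1.** *The functional $f$ is $(K,A)$-searchable to accuracy $a$ if, for every $S$ and every $\theta\in(0,1]$, there is a randomized index with*
$$\text{space } A\,N\,n^{1+\theta K}\qquad\text{and}\qquad\text{query time } A\,N\,n^{1-\theta+\theta/s}$$
*that has the following properties for each $q\in Y$ and $x^*\in S$.*

(a) *With probability at least 0.95, it scores an item $x$ with $f(x,q)\ge f(x^*,q)-a$.*

(b) *If at most $n^{1-\theta}/A$ items satisfy that inequality, it scores $x^*$ itself with probability at least 0.95.*

Taking $s=2$ and $\theta=\eta/K$ gives space $ANn^{1+\eta}$ and time $ANn^{1-\eta/(2K)}$. Taking $\theta=1$ gives space $ANn^{1+K}$ and time $ANn^{1/s}$.

**Definition 2.** *A template with parameters $D,\kappa,\Gamma\ge1$ is a full binary tree of height at most $D$. Each vertex $z$ has a Euclidean space $E_z$, and the root has $\mathbb R$.*

- *A leaf $z$ has a set $\mathcal G_z$ of at most $e^\kappa$ maps from $X$ to the unit ball of $E_z$.*
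- *An internal vertex $z$ with children $z',z''$ has at most $\Gamma$ gates $\Psi:E_{z'}\times E_{z''}\to E_z$ of the form*
$$\Psi(y',y'')=\psi\big((U'y'+U''y'')/2\big),$$
*where $\|U'\|,\|U''\|\le1$, $\psi$ is 1-Lipschitz and $\psi(0)=0$.*

*A formula chooses a map $g_z\in\mathcal G_z$ at each leaf and a gate $\Psi_z$ at each internal vertex, and computes $g_z=\Psi_z(g_{z'},g_{z''})$. For internal $z$, let $\mathcal G_z$ be the set of all maps $g_z$ obtained in this way.*

Every $g_z$ takes values in the unit ball, and every gate satisfies
$$|\Psi(y',y'')-\Psi(\bar y',\bar y'')|\le\tfrac12|y'-\bar y'|+\tfrac12|y''-\bar y''|.\tag{1}$$

Table 1: Notations for the index.

| Symbol | Value |
|---|---|
| $w$ | $\sqrt{2\kappa}+D\sqrt{2\ln\Gamma}$ |
| $M,\ \sigma,\ p$ | $2^D,\ (2M)^{-s},\ \sigma/4$ |
| $\gamma$ | $\varepsilon/(4D)$ |
| $n_0,\ r$ | $n^{1-\theta},\ \lceil\theta\ln n/\ln(1/\sigma)\rceil$ |
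| $\mathrm{dist}_C(g,g')$ | fraction of $x\in C$ with $\lvert g(x)-g'(x)\rvert>\gamma$ |

### 3.2 OBFS BY ITEM SCORES ALONE

SL2G learns about a query only through the scores of stored items. No method of this kind is sublinear in the worst case, whatever graph it builds. Daliri et al. (2026) prove a similar bound for Euclidean search.

**Proposition 1.** *Let $f(x,q)=\mathrm{ReLU}\big(\frac12-\frac1d\sum_j|x_j-q_j|\big)$. For some $d=O(\log n)$ there is a set $S\subset\{\pm1\}^d$ with the following property. Any algorithm that sees the query only through $Q$ scores of items in $S$ has a query on which its error is below $1/2$ with probability at most $(Q+1)/n$.*

*Proof.* Take $n$ points with pairwise Hamming distance at least $d/4$, and draw $q$ uniformly from them. The item $q$ scores $1/2$ and all others score $0$. Fix the algorithm's coins and run it with all answers equal to $0$. It can succeed on $q$ only if this run scores or returns $q$. □

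### 3.3 OBFS ON A CONFLICT TREE

We use three standard facts about finite Gaussian families (Vershynin, 2018).

- **Sudakov–Fernique.** If centered Gaussian processes satisfy $\mathbb E(Z_a-Z_b)^2\le\mathbb E(Z'_a-Z'_b)^2$ for all $a,b$, then $\mathbb E\max Z_a\le\mathbb E\max Z'_a$.
- **Sudakov minoration.** If $J$ centered jointly Gaussian variables have pairwise $L^2$ distance at least $\lambda$, their expected maximum is $\Omega(\lambda\sqrt{\ln J})$.
- **Concentration.** If $F_1,\dots,F_J$ are $\lambda$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max F_j\le\max\mathbb EF_j+\lambda\sqrt{2\ln J}$.

**Lemma 1.** *For every vertex $z$, all $x_1,\dots,x_k\in X$, and independent standard Gaussian vectors $\xi_i\in E_z$,*
$$G_z:=\mathbb E\max_{g\in\mathcal G_z}\sum_{i=1}^k\langle\xi_i,g(x_i)\rangle\le w\sqrt k.$$

*Proof.* At a leaf, concentration gives $G_z\le\sqrt{2\kappa k}$. At an internal vertex, first fix the gate. Sudakov–Fernique removes $\psi$. The maximum of the average is at most the average of the maxima, and Sudakov–Fernique then removes $U'$ and $U''$. So the expected maximum for this gate is at most $(G_{z'}+G_{z''})/2$. This maximum is $\sqrt k$-Lipschitz in $(\xi_i)$, so maximizing over the gate adds at most $\sqrt{2k\ln\Gamma}$. Induct on the height. □

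The set $\mathcal G_z$ can be doubly exponentially large in $D$. The next lemma, proved in Appendix A, shows that far fewer of its members are essentially different.

**Lemma 2.** *There is a number $\Pi\ge e^\kappa$ with*
$$\ln\Pi=O\Big(\frac{w^2}{\gamma^2}\ln^2\frac{w}{\gamma p}\Big)$$
*such that, for every vertex $z$ and finite $C\subset X$, any subset of $\mathcal G_z$ with pairwise $\mathrm{dist}_C>p/4$ has at most $\Pi$ members.*

**Theorem 1.** *Suppose there are a distribution over templates with parameters $D,\kappa,\Gamma$, and a randomized rule that chooses a formula from a template and a query, such that for all $x$ and $q$,*
$$\Pr\big[\,|g_{\rm root}(x)-f(x,q)|>\varepsilon/8\,\big]\le\sigma/32.\tag{2}$$
*The probability is over both the template and the rule. Suppose that leaf maps and gates can be evaluated in time $O(N)$, that each $E_z$ has dimension $O(N)$, and that the rule takes time $O(MN)$. Then $f$ is $(K,A)$-searchable to accuracy $\varepsilon$, with*
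$$K=\tilde O(sw^2D^3/\varepsilon^2),\qquad \ln A=O(sDK).$$

Draw independent templates $T_0,\dots,T_{r-1}$. A *conflict tree* is the output of Build$(S,0)$. The index consists of $3\cdot2^r$ independent conflict trees, and a query runs Search$(S,0,q)$ in each. We use "node" for the conflict tree and "vertex" for a template.

---
**Algorithm 1** Build$(C,i)$

1. Store $C$. If $|C|\le n_0$, stop.
2. For each vertex $z$ of $T_i$, choose a set of *profiles* and store their values on $C$. At a leaf, take all of $\mathcal G_z$. Otherwise take a maximal subset of $\mathcal G_z$ with pairwise $\mathrm{dist}_C>p/4$.
3. For each root profile $c$, let $\mathrm{Top}(c)$ be the $\lfloor\sigma|C|\rfloor$ items of $C$ with the largest values of $c$.
4. For each internal $z$, gate $\Psi$ at $z$, and profiles $c,c',c''$ at $z,z',z''$, let
$$\mathrm{Conf}(z,\Psi,c,c',c'')=\{x\in C:\ |c(x)-\Psi(c'(x),c''(x))|>2\gamma\}.$$
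5. For each nonempty set $C'$ from steps 3 and 4 with $|C'|\le\sigma|C|$, create the child Build$(C',i+1)$.

---
**Algorithm 2** Search$(C,i,q)$

1. If $|C|\le n_0$, score all of $C$ and stop.
2. Choose a formula $(g_z,\Psi_z)$ of $T_i$ by the rule.
3. Draw a sample $R$ of $m=\lceil8p^{-2}\ln(16M\Pi)\rceil$ independent uniform items of $C$, and score them.
4. At each leaf put $c_z=g_z$. At each internal $z$, choose a profile $c_z$ that minimizes $\mathrm{dist}_R(c_z,g_z)$.
5. Recurse into $\mathrm{Top}(c_{\rm root})$, and into $\mathrm{Conf}(z,\Psi_z,c_z,c_{z'},c_{z''})$ for every internal $z$, whenever that child exists.

---

A node at level $r$ has at most $\sigma^rn\le n_0$ items, so the recursion ends there. Fix $q$ and $x^*$, and call $x$ *acceptable* if $f(x,q)\ge f(x^*,q)-\varepsilon$.

**Lemma 3.** *Fix a set $C\ni x^*$ with $|C|>n_0$, and build and search a node on $C$ with a fresh template.*

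(a) *If at least $\sigma|C|/2$ items of $C$ are acceptable, then $R$ contains one with probability at least $1/2$.*

(b) *Otherwise, with probability at least $1/2$, the search enters a child that contains $x^*$.*

*Proof.* Part (a) follows from $e^{-m\sigma/2}\le1/2$. For (b), call $x$ *distorted* if $|g_{\rm root}(x)-f(x,q)|>\varepsilon/8$. Consider three events.

1. For every internal $z$ and profile $c$ at $z$, the estimate $\mathrm{dist}_R(c,g_z)$ is within $p/4$ of $\mathrm{dist}_C(c,g_z)$. By Hoeffding's inequality, this fails with probability at most $2M\Pi e^{-mp^2/8}\le1/8$.
2. The item $x^*$ is not distorted. By (2), this fails with probability at most $1/32$.
3. At most $\sigma|C|/4$ items of $C$ are distorted. By (2) and Markov's inequality, this fails with probability at most $1/8$.

All three hold with probability above $1/2$, and we assume that they do.

By maximality, some profile at $z$ is within $p/4$ of $g_z$. The first event therefore gives $\mathrm{dist}_C(c_z,g_z)\le p$ for every $z$. If the three profiles at a gate are all within $\gamma$ of the true values at $x$, then (1) shows that $x$ is outside that gate's conflict set. So each conflict set requested in step 5 has at most $3p|C|\le\sigma|C|$ items, and is a child unless it is empty. If one of these sets contains $x^*$, we are done.

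Otherwise put $e_z=|c_z(x^*)-g_z(x^*)|$. It vanishes at the leaves, and (1) gives $e_z\le2\gamma+(e_{z'}+e_{z''})/2$. Hence $e_{\rm root}\le2D\gamma=\varepsilon/2$, and
$$c_{\rm root}(x^*)\ge f(x^*,q)-5\varepsilon/8.$$
Suppose $x$ is neither acceptable nor distorted, and $|c_{\rm root}(x)-g_{\rm root}(x)|\le\gamma$. Since $\gamma\le\varepsilon/4$,
$$c_{\rm root}(x)<f(x^*,q)-\varepsilon+\varepsilon/8+\gamma\le c_{\rm root}(x^*).$$
Thus fewer than $(\sigma/2+\sigma/4+p)|C|=\sigma|C|$ items, including $x^*$, have $c_{\rm root}(x)\ge c_{\rm root}(x^*)$. It follows that $x^*\in\mathrm{Top}(c_{\rm root})$. □

*Proof of Theorem 1.* **Correctness.** The nodes visited at level $i$ depend only on the templates and search coins of earlier levels. Condition on these, and apply Lemma 3 to the first visited node that contains $x^*$, unless that node is small enough to be scanned. After at most $r$ applications, we find that one tree scores an acceptable item with probability at least $2^{-r}$. All $3\cdot2^r$ trees fail with probability at most $e^{-3}<0.05$.

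If at most $\sigma n_0/2$ items of $S$ are acceptable, case (a) of Lemma 3 never arises. The same bound then holds for scoring $x^*$ itself.

**Time.** A template has at most $M-1$ internal vertices, so a search enters at most $M$ children of a node. Over all trees it visits at most $6(2M)^r\le12Mn^{\theta/s}$ nodes. Each visit costs $O(n_0N)$ or $O(mM\Pi N)$.

**Space.** A node has at most $\Lambda=M\Gamma\Pi^3$ children. Put $K=\ln(2\Lambda)/\ln(1/\sigma)$. The index has at most $6(2\Lambda)^r\le12\Lambda n^{\theta K}$ nodes, each of size $O(nM\Pi N+\Lambda)$. Since $\ln(1/\sigma)=\Theta(sD)$, Lemma 2 gives $K=\tilde O(sw^2D^3/\varepsilon^2)$. The remaining factors, including $2/\sigma$, are polynomial in $\Lambda/\sigma$. This gives the bound on $A$. □

### 3.4 IMPLEMENTATIONS OF THE CONFLICT TREE

The profiles can be found by a greedy pass over $\mathcal G_z$, which has at most $(e^\kappa\Gamma)^M$ members. The building time thus exceeds the space bound by a factor independent of $n$ and $N$. That factor is doubly exponential in $D$, and it can be avoided by building on demand.

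**Proposition 2.** *In Theorem 1, given the templates and no other preprocessing, any fixed sequence of $Q$ queries can be answered online in expected total time*
$$A^{O(1)}N\big(n^{1+\theta K}+Q\,n^{1-\theta+\theta/s}\log n\big).$$
*Each query has properties (a) and (b) of Definition 1.*

*Proof.* Start with no profiles at internal vertices, and create each child when it is first requested. Increase $m$ to $\lceil8p^{-2}\ln(16M\Pi n)\rceil$. In step 4, accept a profile whose estimated distance is at most $p/2$. If there is none, tabulate $g_z$ on $C$ and compute the distances exactly. Use a profile within $p/4$ if one exists. Otherwise insert $g_z$ and use it.

Profiles remain more than $p/4$ apart, so Lemma 2 bounds their number. The first term therefore covers all insertions and children. A tabulation without an insertion requires an estimate that is off by more than $p/4$. This has probability at most $1/(8n)$ per visit and costs $O(nM\Pi N)$, so the second term covers it.

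When the estimates are accurate, $\mathrm{dist}_C(c_z,g_z)\le p$ as before. The nodes at level $i$ still depend only on randomness from earlier levels. So the proof of correctness is unchanged. □

## 4 NEURAL NETWORK BASED BINARY FUNCTIONALS

### 4.1 A NETWORK KNOWN IN ADVANCE

**Definition 3.** *A matching network is a directed acyclic graph whose units take values in Euclidean spaces of arbitrary dimension. An input unit is a function of $x$ alone or of $q$ alone, with values in the unit ball. Every other unit computes*
$$h_v=\phi_v\Big(\sum_uW_{vu}h_u\Big),$$
*where $\phi_v$ is 1-Lipschitz and the matrices $W_{vu}$ are nonzero. The output $f$ is a scalar non-input unit.*

- *The depth $L$ is the largest number of non-input units on a path.*
- *Put $P_u=1$ at inputs and $P_v=\sum_u\|W_{vu}\|P_u$ elsewhere. The path norm $P$ is the value at the output.*
- *The block size is at most $b\ge1$ if each query input has dimension at most $b$, or takes values in a given list of at most $e^b$ vectors.*

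Biases are part of $\phi_v$. We let $N$ bound the size of the network and the time to evaluate all its maps, on any arguments. With scalar units, $P$ is the usual $\ell_1$ path norm and $b=1$, whatever the dimension of $q$. The inputs may be produced by arbitrary separate encoders of the item and the query.

**Theorem 2.** *Every matching network of depth $L$, path norm $P$ and block size at most $b$ is $(K,A)$-searchable to accuracy $\varepsilon P$, with*
$$K=\tilde O(s\,b\,L^3/\varepsilon^2),\qquad\ln A=\tilde O(s^2bL^4/\varepsilon^2).$$

*Proof.* **Normalization.** Let $h_v^0$ be the value of $v$ when all inputs are set to zero, and let $y_v^0=\sum_uW_{vu}h_u^0$. Define
$$\bar h_v=\frac{h_v-h_v^0}{P_v},\quad \alpha_{vu}=\frac{\|W_{vu}\|P_u}{P_v},\quad U_{vu}=\frac{W_{vu}}{\|W_{vu}\|},\quad\psi_v(y)=\frac{\phi_v(y_v^0+P_vy)-\phi_v(y_v^0)}{P_v}.$$
Then $\bar h_v=\psi_v(\sum_u\alpha_{vu}U_{vu}\bar h_u)$. The weights $\alpha_{vu}$ sum to one, $\psi_v$ is 1-Lipschitz, and $\psi_v(0)=0$. It suffices to search the normalized output $\bar f$ to accuracy $\varepsilon$.

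**The template.** Let $t=2^\tau$ be the least power of two that is at least $(10^4sL/\varepsilon^2)^2$. Starting at the output, expand a non-input unit $v$ as follows. Draw $t$ in-neighbors independently from $\alpha_{v\cdot}$, and expand each draw independently. Join the $t$ subtrees by a complete binary tree of height $\tau$. Its lowest gates apply the matrices $U_{vu}$, its top gate applies $\psi_v$, and all its other maps are identities. The result has $D=L\tau$ and $\Gamma=1$.

An item input becomes a leaf with one map. A query input becomes a leaf whose maps are constants. For an input with a list of values, these constants are the list. Otherwise they are the points of the unit ball whose coordinates are multiples of $\varepsilon/(24\sqrt b)$, and the rule rounds the input toward zero. Thus $\kappa=O(b\ln(2b/\varepsilon))$. By (1), rounding changes the root by at most $\varepsilon/24$.

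**Condition (2).** Fix $x$ and $q$, and ignore rounding. An expansion of $v$ has the value
$$\hat h_v=\psi_v\Big(\frac1t\sum_{j=1}^tZ_j\Big),$$
where the $Z_j$ are independent copies of $U_{vu}\hat h_u$ with $u\sim\alpha_{v\cdot}$. In particular $|Z_j|\le1$. Separating bias from variance and using Jensen's inequality gives
$$\mathbb E|\hat h_v-\bar h_v|^2\le\sum_u\alpha_{vu}\,\mathbb E|\hat h_u-\bar h_u|^2+\frac1t.$$
So the sampled output $\hat f$ satisfies $|\mathbb E\hat f-\bar f|\le\sqrt{L/t}\le\varepsilon/24$.

Changing one of the $t$ vectors $Z_j$ at the output changes $\hat f$ by at most $2/t$. McDiarmid's inequality gives
$$\Pr\big[|\hat f-\mathbb E\hat f|>\varepsilon/24\big]\le2e^{-t\varepsilon^2/1152}.$$
We have $t\varepsilon^2\ge10^4sL\sqrt t\ge5000\,sD$, so the right side is at most $2^{-s(D+1)-5}=\sigma/32$. Adding the three errors proves (2).

Now apply Theorem 1 with $w^2=2\kappa$ and $D=O(L\ln(2sL/\varepsilon))$. □

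Normalized Hamming distance is a network with $L=2$, $b=1$ and constant $P$. Even for this score, query time $\sqrt n$ requires space $n^{\Omega(1/\varepsilon^2)}$ in the restricted list-of-points model (Andoni et al., 2017). For fixed $b$ and $L$, Theorem 2 attains the same order of exponent, up to logarithms, for every network.

**Example 1 (concatenation and sum networks).** Take $x,q\in[-1,1]^d$ and a multilayer perceptron with 1-Lipschitz activations, applied to their concatenation or to a sum of linear embeddings. These are the two architectures used to test SL2G. Here $b=1$, and $P$ is at most the product over the layers of the largest row $\ell_1$ norm.

**Example 2 (attention cross-encoders).** Let the tokens $z_1,\dots,z_T$ lie in the unit ball. Each depends on the item or on the query, and each query token takes at most $V\ge3$ values. Apply $\ell$ layers of the form
$$z_i\leftarrow\Phi\Big(z_i+\frac{\sum_je^{\langle z_i,Bz_j\rangle}B'z_j}{\sum_je^{\langle z_i,Bz_j\rangle}}\Big).$$
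Assume $\|B\|,\|B'\|\le\rho$ for some $\rho\ge1$, and that $\Phi$ is $\rho$-Lipschitz with values in the unit ball. The score is a linear functional of $z_1$ of norm one.

The vector $y_{ij}=e^{\langle z_i,Bz_j\rangle}(B'z_j,1)$ is an $e^{O(\rho)}$-Lipschitz function of $(z_i,z_j)$. The new token is an $e^{O(\rho)}$-Lipschitz function of $(z_i,\frac1T\sum_jy_{ij})$, because the last coordinate lies in $[e^{-\rho},e^\rho]$. Both bounds hold on convex sets, and projecting onto these sets makes them global. Hence $L=2\ell+1$, $P=e^{O(\rho\ell)}$ and $b=\ln V$. The exponent is independent of the sequence length and the model dimension.

### 4.2 ONE INDEX FOR ALL NETWORKS

The index of SL2G does not depend on $f$. A conflict tree can have the same property.

**Theorem 3.** *Let $X=[-1,1]^d$. Let a query $q$ be any network of depth at most $L$ with scalar ReLU or identity units and inputs $x_1,\dots,x_d,1$. Write $P(q)$ for its path norm. Then $f(x,q)=q(x)/P(q)$ is $(K,A)$-searchable to accuracy $\varepsilon$, with the bounds of Theorem 2 for $b=L^2+\ln d$. The index is deterministic. In the time bound $N$ is the size of the query network, and in the space bound it is $d$.*

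*Proof.* Take $t=2^\tau$ as above. Use one fixed template, the complete binary tree of height $D=L\tau$. Every leaf has the maps $\pm x_1,\dots,\pm x_d,\pm1$. Every internal vertex averages its children and then applies one of $\pm\mathrm{ReLU}$, $\pm\mathrm{id}$.

By homogeneity, the normalized units $\bar h_v=h_v/P_v$ of $q$ satisfy $\bar h_v=\phi_v(\sum_u\alpha_{vu}U_{vu}\bar h_u)$ with $U_{vu}=\pm1$. The rule performs the random expansion from the proof of Theorem 2 at query time. It pads short branches with identity units. It moves each sign $U_{vu}$ into the top gate or leaf of the subtree of $u$.

The result is a formula of the template, and the same calculation proves (2). Apply Theorem 1 with $\kappa=\ln(2d+2)$ and $\Gamma=4$. The index stores only the items, the scalar profiles and the children. □

Substituting a query into a scalar ReLU matching network turns its query inputs into biases and does not increase the path norm. So this index remains valid when the network is retrained on the same item vectors. It also covers networks generated from the query.

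### 4.3 OTHER NORMS

With one hidden layer, Euclidean bounds are enough. Let
$$f=\sum_ju_j\,\phi\big(a_j(x)+a'_j(q)\big),\qquad |u|,\ |a(x)|,\ |a'(q)|\le1,$$
with $\phi$ 1-Lipschitz. Clip $a_j$ and $a'_j$ to $[-\rho|u_j|,\rho|u_j|]$. Since $|u_j|(|a_j|-\rho|u_j|)_+\le a_j^2/(4\rho)$, this changes $f$ by at most $1/(2\rho)$. The clipped network has $b=1$ and $P\le2\rho$. So Theorem 2 gives a sublinear index at every fixed accuracy.

This fails with a second hidden layer.

**Theorem 4.** *Assume SETH for randomized algorithms, and let $\delta\in(0,1]$ and $c\ge1$. Neither of the following problems has an index with preprocessing time $O((nd)^c)$, query time $O(n^{1-\delta}d^c)$ and success probability $2/3$.*

(a) *Search to additive accuracy $1/10$ under*
$$f(x,q)=\frac1d\sum_{j=1}^d\mathrm{ReLU}\big(W\,\mathrm{ReLU}(x+q)\big)_j,\qquad x,q\in\{\pm1\}^d.$$
*Here $W$ is known in advance, has spectral norm one, and satisfies $\|W\|_{\ell_p\to\ell_p}\le\max\{p-1,\frac1{p-1}\}$ for all $1<p<\infty$.*

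(b) *Search to additive accuracy $2/5$ under $f(x,q)=\langle x,q\rangle$, with $x\in\{0,1\}^d$ and $\sum_j|q_j|\le1$.*

The proof is in Appendix B. In (a), a bound on $\|W\|_{\ell_\infty\to\ell_\infty}$ would bound the scalar path norm, and Theorem 2 would apply. So among the operator norms with $1<p\le\infty$, only $p=\infty$ makes this architecture searchable.

After dividing $x$ and $q$ by $\sqrt d$, the score in (a) is a matching network with $L=3$, $P=2$ and a single query block. Hence the dependence on $b$ in Theorem 2 cannot be removed.

Part (b) restates the known hardness of approximate subset queries (Abboud et al., 2017; Rubinstein, 2018). It shows that the dependence on $d$ in Theorem 3 cannot be removed.

## 5 CONCLUSION

Matching networks of bounded depth, path norm and block size admit sublinear search to any fixed additive accuracy, on every data set. The saving in the exponent is inverse polynomial in the depth. It is independent of the dimension when the network is known in advance. Under SETH, an index built in polynomial time without the network cannot have this property.

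These results are asymptotic. The constant $A$ is far too large for direct use, and the path norm of a trained network can greatly exceed the range of its scores. We have run no experiments. We do not know whether the exponent must depend on the depth at all.

## A PROOF FOR LEMMA 2

Let $\mathcal F\subset\mathcal G_z$ have $F\ge2$ members with pairwise $\mathrm{dist}_C>p/4$. Put $k=\lceil C_0w^2/\gamma^2\rceil$ for a large absolute constant $C_0$.

**A small separating set.** Draw $J=\lceil8\ln F/p\rceil$ uniform items of $C$. A given pair in $\mathcal F$ is within $\gamma$ on all of them with probability at most $e^{-pJ/4}\le F^{-2}$. So there is a set $Z$ of at most $J$ items on which every pair differs somewhere by more than $\gamma$.

**A dictionary.** For each $k$-tuple from $Z$, take a maximal subset of $\mathcal G_z$ that is $\gamma/32$-separated in root mean square on the tuple. Lemma 1 and Sudakov minoration bound the logarithm of its size by $O(w^2/\gamma^2)$, which is at most $k$ when $C_0$ is large. The union $\mathcal D$ of these subsets has at most $(eJ)^k$ members.

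**Approximation under any distribution.** Fix $g\in\mathcal F$ and a distribution $\mu$ on $Z$, and draw $x_1,\dots,x_k$ independently from $\mu$. Symmetrize, and replace the random signs by standard Gaussians $\zeta_i$. This gives
$$\mathbb E\max_{c\in\mathcal G_z}\Big[\mathbb E_\mu|c-g|-\frac1k\sum_i|c(x_i)-g(x_i)|\Big]\le\frac3k\,\mathbb E\max_{c\in\mathcal G_z}\sum_i\zeta_i|c(x_i)-g(x_i)|.$$
The maps $y\mapsto|y-g(x_i)|$ are 1-Lipschitz. By Sudakov–Fernique and Lemma 1, the right side is at most $3w/\sqrt k\le\gamma/32$.

Fix a tuple for which the maximum on the left is at most $\gamma/32$. Some $c\in\mathcal D$ is within $\gamma/32$ of $g$ in root mean square on this tuple. Then $\mathbb E_\mu|c-g|\le\gamma/16$, and so $\mu(|c-g|>\gamma/2)\le1/8$.

**A short description of $g$.** By the minimax theorem, there is a distribution on $\mathcal D$ under which $\Pr[|c(x)-g(x)|>\gamma/2]\le1/8$ for every $x\in Z$. Draw $\ell=\lceil4\ln(2J)\rceil$ members from it. At a given $x$, at least half of them are farther than $\gamma/2$ from $g(x)$ with probability at most $e^{-9\ell/32}<1/J$. So there is a list of $\ell$ members of $\mathcal D$ such that, at every $x\in Z$, a strict majority is within $\gamma/2$ of $g(x)$.

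Two members of $\mathcal F$ with the same list would be within $\gamma$ on all of $Z$, contrary to the choice of $Z$. Hence $F\le|\mathcal D|^\ell$. With $u=(\ln F)/k$, this says $u=O(\ln^2J)$. If $u\ge1$, it follows that $\sqrt u=O(\ln(k/p)+\ln u)$. In all cases $u=O(\ln^2(k/p))$, which is the claimed bound. Since $\kappa\le w^2$, we may also take $\Pi\ge e^\kappa$. □

## B PROOF FOR THEOREM 4

We use two published results.

- **Orthogonal vectors** (Williams, 2005). Under SETH, for every $\beta>0$ there is a constant $c'$ with the following property. Deciding whether two sets of $\nu$ vectors in $\{0,1\}^{c'\log\nu}$ contain an orthogonal pair is impossible in time $O(\nu^{2-\beta})$.
- **A protocol for disjointness** (Rubinstein, 2018, Theorem 3.1). For $2\le T\le k$ there is a computationally efficient protocol for subsets of $[k]$, held by Alice and Bob. Merlin sends Alice $O(k\log T/T)$ bits. The players toss $O(\log k)$ shared coins, and Bob sends Alice $O(T\log T)$ bits. If the sets are disjoint, some message of Merlin makes Alice always accept. Otherwise she accepts with probability at most $1/2$, whatever Merlin sends.

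**The reduction.** Put $\beta=\delta/(4c)$, and take an instance of dimension $k=c'\log\nu$ for any constant $c'$. Choose a constant $T$ so that Merlin has at most $\nu^\beta$ messages. Bob's messages form a set $\Sigma$ of constant size, and the coins have $H=(\log\nu)^{O(1)}$ outcomes.

Create one item for each vector of Alice and each message of Merlin. For outcome $i$, let $a_i\subset\Sigma$ be the set of messages that she accepts. Create one query for each vector of Bob, and let $b_i\in\Sigma$ be his message for outcome $i$. Define
$$F=\frac1H\sum_{i=1}^H\mathbf 1[b_i\in a_i].$$
If there is an orthogonal pair, some item and query have $F=1$. Otherwise $F\le1/2$ for all of them. Searching $F$ to accuracy $2/5$ distinguishes these cases.

Suppose this search can be done by an index as in the theorem, with $d=(\log\nu)^{O(1)}$. Split the items into groups of size $n=\lceil\nu^{1/(2c)}\rceil$, index each group, and ask every query in every group. Up to logarithmic factors, the total time is $\nu^{3/2+\beta}+\nu^{2-\beta}$. Since $\beta\le1/4$ does not depend on $c'$, this contradicts SETH. It remains to express $F$ in the two required forms.

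**Part (b).** Let $x$ be the concatenation of the indicator vectors of the sets $a_i$. Let $q$ be the concatenation of the indicator vectors of the sets $\{b_i\}$, divided by $H$. Then $\langle x,q\rangle=F$.

**Part (a).** Let $\Omega$ be the discrete cube, with uniform measure, that has a sign coordinate $\chi_a$ for each $a\subset\Sigma$ and a sign coordinate $\chi'_b$ for each $b\in\Sigma$. It has constant size. Let $W_0$ be the orthogonal projection of $\mathbb R^\Omega$ onto the span of $\{\chi_a\chi'_b:b\in a\}$, and let $W$ be block diagonal with $H$ copies of $W_0$.

Put $x=(\chi_{a_i})_{i\le H}$ and $q=(\chi'_{b_i})_{i\le H}$, so that $d=H|\Omega|$. Pointwise on $\Omega$,
$$\mathrm{ReLU}(\chi_a+\chi'_b)=\tfrac12\big(1+\chi_a+\chi'_b+\chi_a\chi'_b\big).$$
The projection $W_0$ maps this function to $\frac12\mathbf 1[b\in a]\,\chi_a\chi'_b$, whose positive part has mean $\frac14\mathbf 1[b\in a]$. Hence $f=F/4$, and accuracy $1/10$ for $f$ is accuracy $2/5$ for $F$.

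Finally, Bonami's inequality states that $\|h\|_p\le(p-1)\|h\|_2$ for polynomials of degree two on the cube and all $p\ge2$ (O'Donnell, 2014, Theorem 9.21). So for every $h$,
$$\|W_0h\|_p\le(p-1)\|W_0h\|_2\le(p-1)\|h\|_2\le(p-1)\|h\|_p.$$
Since $W_0$ is symmetric, duality gives the bound $1/(p-1)$ for $1<p<2$. The matrix $W$ has the same operator norms as $W_0$. □
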